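\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}

\begin{document}

\title{Centric Consistency of $k$-means by Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformations that preserve a clustering turn one labeled data set into
many. K{\l}opotek and K{\l}opotek proposed two of them for Euclidean data,
contracting a cluster and moving clusters rigidly, and showed that the
corresponding axioms are compatible with $k$-richness and scale-invariance.
The hard step is that contracting a cluster towards its gravity center
preserves a global optimum of $k$-means. Earlier proofs of this step take
several pages of calculation. We prove it in a few lines: the contracted data
set is an average of relabeled copies of the original one, and $k$-means
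maximizes a convex function of the data. The same lines cover local optima,
contraction of a part of a cluster, and ties. We then derive the whole
satisfiability theorem, and its hierarchical version with auto-adjusted $k$.
\end{abstract}

\section{Introduction}

To test a clustering algorithm, one needs data for which the right answer is
known. An axiom saying that some transformation leaves the clustering unchanged
is a source of such data. The best-known axiom of this kind is Kleinberg's
consistency \cite{Kleinberg}, but it contradicts his two other axioms, and
$k$-means violates it.

K{\l}opotek and K{\l}opotek \cite{KK} replace it, in Euclidean space, by centric
consistency (Property~\ref{ax:centric}) and motion consistency
(Property~\ref{ax:motion}). Their main result \cite[Theorem 42]{KK} is that
these two axioms, $k$-richness and scale-invariance are not contradictory,
because $k$-means satisfies all four. The difficulty lies in centric
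consistency \cite[Theorem 34]{KK}. A contraction may bring points of different
clusters closer together, so comparing distances pair by pair does not settle
the matter.

We give a simpler proof of this result (Theorem~\ref{thm:main}). The new part
is the one-paragraph proof of Theorem~\ref{thm:centric} in
Section~\ref{sec:centric}, which uses only the convexity of the squared norm.
The remaining axioms are checked in Section~\ref{sec:motion}. In
Section~\ref{sec:bisect} we deduce the version for a variable number of
clusters. No result of earlier papers is assumed.

\section{Previous Work}

Kleinberg \cite{Kleinberg} proved that no clustering function is at once rich,
scale-invariant and consistent. Ways around this include making consistency
conditional on the number of clusters \cite{CKM} and returning a hierarchy in
place of a partition \cite{Kuroda}.

Centric consistency of $k$-means is proved in \cite{Discrepancy} and
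\cite{KK}. In the proof in \cite{KK}, a rival partition is cut into its
intersections with the optimal clusters, and the difference of the two costs is
expanded as a quadratic polynomial in the contraction factor $\lambda$. Its
sign at $\lambda=0$ is obtained by combining inequalities for $k$ auxiliary
partitions, and the sign of its leading coefficient finishes the argument.
Local optima, and contraction of a part of a cluster for $k=2$, have separate
proofs \cite[Theorems 33 and 31]{KK}.

The closest work, and the simplest earlier argument that we know, is
K{\l}opotek's note \cite{Note}, which treats a part of a cluster for every $k$.
It handles $\lambda=0$ by assigning the collapsed points to their nearest
center, and then computes the leading coefficient of the same polynomial. The
idea of using convexity in $\lambda$ is thus due to these authors.

Our two ingredients are classical. Clustering is treated as maximization of a
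convex function of the cluster sums in \cite{BHR,HOR}. That averaging over
permutations cannot increase a symmetric convex function is a basic principle
of majorization, going back to Schur; see \cite{MOA}. We have not seen them
applied to centric consistency.

\section{Preliminaries}

Let $S=\{1,\dots,n\}$, $1\le k\le n$ and $m\ge1$. An \emph{embedding} of $S$ is
any tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R^m$, and a clustering
function assigns a partition of $S$ to each embedding. A \emph{$k$-partition}
has exactly $k$ non-empty clusters. For a non-empty $C\subseteq S$, let
$\mu_X(C)=\frac1{|C|}\sum_{i\in C}x_i$ be its gravity center and
$r_X(C)=\max_{i\in C}\|x_i-\mu_X(C)\|$ its radius. The $k$-means cost of a
partition $\Gamma$ is
\begin{equation}\label{eq:pairs}
Q_X(\Gamma)=\sum_{C\in\Gamma}\sum_{i\in C}\|x_i-\mu_X(C)\|^2
=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{i,j\in C}\|x_i-x_j\|^2 .
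\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:B}
Q_X(\Gamma)=\sum_{i\in S}\|x_i\|^2-B_X(\Gamma),\qquad
B_X(\Gamma)=\sum_{C\in\Gamma}\frac1{|C|}\Bigl\|\sum_{i\in C}x_i\Bigr\|^2 .
\end{equation}
So minimizing $Q_X$ is the same as maximizing $B_X$. For a fixed partition,
$B_X$ is a convex function of $X$, being a positive combination of squared
norms of linear functions.

As in \cite{KK}, the axioms are tested on ideal $k$-means, which finds a global
minimum. To settle ties, we fix an order of the partitions and let $f_k(X)$ be
the first $k$-partition of least cost.

\begin{ax}
A clustering function is \emph{scale-invariant} if multiplying all distances by
the same positive number does not change its value. It is \emph{$k$-rich} if
its values are exactly the $k$-partitions, and
\emph{$k{\downarrow}$-nearly-rich} if they are exactly the partitions with at
most $k$ clusters.
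\end{ax}

\begin{definition}
For a non-empty $P\subseteq S$ and $0<\lambda\le1$, the \emph{centric
transformation} of $P$ by $\lambda$ turns $X$ into the embedding $Y$ with
\[
y_i=\lambda x_i+(1-\lambda)\mu_X(P)\quad(i\in P),\qquad
y_i=x_i\quad(i\notin P).
\]
\end{definition}

\begin{ax}\label{ax:centric}
A clustering function $f$ is \emph{centric-consistent} if $f(Y)=f(X)$ whenever
$Y$ arises from $X$ by a centric transformation of a cluster of $f(X)$.
\end{ax}

\begin{ax}\label{ax:motion}
Enclose each cluster in a solid body, its \emph{area}, and prescribe minimum
gaps between the areas. A clustering function is \emph{motion-consistent} if
its value is unchanged when the clusters, with their areas, move rigidly and
continuously while keeping these gaps.
\end{ax}

The last property depends on the choice of areas and gaps. For $k$-means we
take the choice made in \cite[Theorem 41]{KK}, on which Theorem 42 of that
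paper rests. The areas are balls around the gravity centers, whose radius $R$
is at least every cluster radius. The clusters are first spread apart, as in
Theorem~\ref{thm:motion}(a) below, until every distance between centers has
grown by at least $4R$. From then on, any motion that keeps the centers this
far apart is allowed.

\section{Main Results}

\begin{theorem}\label{thm:main}
The $k$-means function $f_k$ is $k$-rich, scale-invariant, centric-consistent
and motion-consistent. Hence these four axioms are not contradictory.
\end{theorem}
The proof is completed in Section~\ref{sec:motion}.

\subsection{Centric Consistency}

A \emph{permutation of $P$} will mean a permutation $\pi$ of $S$ that fixes
every element outside $P$. It acts on partitions by
$\pi\Delta=\{\pi(D):D\in\Delta\}$.

\begin{theorem}\label{thm:centric}
Let $P$ be a non-empty subset of a cluster of $\Gamma$, and let $Y$ arise from
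$X$ by the centric transformation of $P$ by $\lambda$. Let $\mathcal F$ be a
family of partitions that is closed under the permutations of $P$. If
$Q_X(\Gamma)\le Q_X(\Delta)$ for all $\Delta\in\mathcal F$, then
\[
Q_Y(\Delta)-Q_Y(\Gamma)\ \ge\ \lambda\bigl(Q_X(\Delta)-Q_X(\Gamma)\bigr)
\ \ge\ 0\qquad\text{for all }\Delta\in\mathcal F .
\]
\end{theorem}
The proof is in Section~\ref{sec:centric}.

With $\mathcal F$ the family of all $k$-partitions, the theorem says that a
global minimum stays a global minimum and that no new ties appear. This
contains Theorems 31 and 34 of \cite{KK} and the theorem of \cite{Note}.

Next let $\mathcal F$ consist of the partitions obtained from $\Gamma$ by moving
one element to another cluster. This family is closed under the permutations of
$P$, since they map each cluster of $\Gamma$ onto itself. So a local minimum
stays a local minimum, which is Theorem 33 of \cite{KK}.

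\subsection{Motion Consistency}

\begin{theorem}\label{thm:motion}
Let $\Gamma=f_k(X)$. Then $f_k(Y)=\Gamma$ in each of the following cases.
\begin{itemize}
\item[(a)] For some $C_0\in\Gamma$ and $t\ge0$, each cluster $C$ is translated
by $t(\mu_X(C)-\mu_X(C_0))$. This multiplies the distances between centers by
$1+t$.
\item[(b)] Each cluster is moved by an isometry of its own, and for all
distinct $C,D\in\Gamma$,
\[
\|\mu_Y(C)-\mu_Y(D)\|\ \ge\ \|\mu_X(C)-\mu_X(D)\|+2r_X(C)+2r_X(D).
\]
\end{itemize}
\end{theorem}
The proof is in Section~\ref{sec:motion}.

\subsection{Auto-Adjusted Number of Clusters}

The bisecting algorithms of \cite{KK} split a set $N$, $|N|\ge2$, into its
$2$-means partition $\{U,V\}$ if this partition passes a test. We consider two
tests, with parameters $0<\theta\le1$ and $g>0$:
\begin{itemize}
\item[(T1)] $Q_X(\{U,V\})<\theta\,Q_X(\{N\})$;
\item[(T2)] for some $R_N>0$, we have $r_X(U),r_X(V)\le R_N$ and
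$\|\mu_X(U)-\mu_X(V)\|\ge(2+g)R_N$.
\end{itemize}
Fix one of the tests, and an order of the subsets of $S$ (for example, larger
sets first). Start from $\{S\}$ and repeatedly split the first cluster that
passes, until none passes or there are $k$ clusters. The sets that occur form a
tree whose leaves are the output. Test (T1) gives bisectional-auto-$k$-means.
Test (T2) gives Auto-means without its restrictions on cluster sizes, which we
drop because they exclude some partitions.

For (T2), a \emph{hierarchical motion} moves the leaves rigidly and keeps the
inequalities (T2), with the same $R_N$, at every inner node $N$. That is, each
child stays inside its ball, and sibling balls keep the gap $gR_N$. (In
\cite{KK} the center of $N$ must also stay fixed, which we do not need.)
\emph{Hierarchical motion consistency} means that such motions do not change
the output.

\begin{theorem}\label{thm:bisect}
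With either test, the bisecting algorithm is scale-invariant,
centric-consistent and $k{\downarrow}$-nearly-rich. With (T2) and
$g\ge2\sqrt n$ it is also hierarchically motion-consistent, so these four
axioms are not contradictory.
\end{theorem}
This gives Theorems 32 and 44 of \cite{KK}, where the value of $g$ is left
unspecified. The proof is in Section~\ref{sec:bisect}.

\section{Centric Consistency -- Proof}\label{sec:centric}

\begin{proof}[Proof of Theorem~\ref{thm:centric}]
For a permutation $\pi$ of $P$, let $X^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. This
is the same data with other labels, so for $\Delta\in\mathcal F$,
\[
B_{X^\pi}(\Delta)=B_X(\pi\Delta)\le B_X(\Gamma).
\]
The average of $x_{\pi(i)}$ over all $\pi$ is $\mu_X(P)$ for $i\in P$, and
$x_i$ otherwise. Hence
\[
Y=\lambda X+(1-\lambda)\,\frac1{|P|!}\sum_\pi X^\pi ,
\]
and convexity gives
\[
B_Y(\Delta)\le\lambda B_X(\Delta)+(1-\lambda)B_X(\Gamma).
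\]
The transformation preserves the sum of the points in each cluster of $\Gamma$,
so $B_Y(\Gamma)=B_X(\Gamma)$. Therefore
$B_Y(\Gamma)-B_Y(\Delta)\ge\lambda\bigl(B_X(\Gamma)-B_X(\Delta)\bigr)$, which is
the claim by \eqref{eq:B}.
\end{proof}

\section{Motion Consistency and Satisfiability -- Proofs}\label{sec:motion}

Let $\Gamma=f_k(X)$, and suppose that for some $c>0$ and all $k$-partitions
$\Delta$,
\begin{equation}\label{eq:margin}
Q_Y(\Delta)-Q_Y(\Gamma)\ge c\,\bigl(Q_X(\Delta)-Q_X(\Gamma)\bigr).
\end{equation}
Then $\Gamma$ is optimal for $Y$, and every partition optimal for $Y$ is optimal
for $X$. So $\Gamma$ is still the first optimal partition, and $f_k(Y)=\Gamma$.

Theorem~\ref{thm:centric} gives \eqref{eq:margin} with $c=\lambda$, so $f_k$ is
centric-consistent. If all distances are multiplied by $\alpha>0$, then
\eqref{eq:pairs} gives \eqref{eq:margin} with $c=\alpha^2$, so $f_k$ is
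scale-invariant.

\begin{proof}[Proof of Theorem~\ref{thm:motion}]
(a) Contract each cluster in turn by $\lambda=1/(1+t)$, and then multiply all
coordinates by $1+t$. This takes $x_i$, $i\in C$, to $x_i+t\mu_X(C)$, and
preserves $f_k$ as just shown. A translation of the whole data set by
$-t\mu_X(C_0)$, which changes no distance, gives $Y$.

(b) Here we follow \cite{KK}. Distances within clusters, and radii, are
unchanged. For $i\in C$ and $j\in D\ne C$, put $\rho=r_X(C)+r_X(D)$. Then
\[
\|y_i-y_j\|\ge\|\mu_Y(C)-\mu_Y(D)\|-\rho
\ge\|\mu_X(C)-\mu_X(D)\|+\rho\ge\|x_i-x_j\| .
\]
By \eqref{eq:pairs}, $Q_Y(\Delta)\ge Q_X(\Delta)$ for every $\Delta$, with
equality for $\Gamma$. This is \eqref{eq:margin} with $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Scale-invariance and centric consistency were shown above. For motion
consistency, Theorem~\ref{thm:motion}(a) covers every moment of the spreading,
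and (b) covers every later moment, since $2r_X(C)+2r_X(D)\le4R$.

For $k$-richness, take a $k$-partition $\Gamma$ and put its clusters at $k$
distinct locations. Then $\Gamma$ has cost zero. Any other $k$-partition has a
cluster meeting two clusters of $\Gamma$, and so has positive cost. Thus
$\Gamma$ is the unique optimum. By continuity it remains so under small
perturbations, so the points may also be taken distinct.
\end{proof}

\section{Bisecting Algorithms -- Proofs}\label{sec:bisect}

\begin{proof}[Proof of Theorem~\ref{thm:bisect}]
The $2$-means partition of a set, and both tests, are unaffected by rescaling
that set or moving it rigidly. This gives scale-invariance. In both consistency
axioms each leaf is only rescaled or moved rigidly. So the run of the algorithm
is unchanged provided that every inner node $N$ keeps its $2$-means partition
$\{U,V\}$ and still passes the test.

\emph{Centric consistency.} Contract a leaf $C$. Only inner nodes $N\supset C$
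are affected; say $C\subseteq U$. Theorem~\ref{thm:centric}, applied to $N$ with
$P=C$, gives \eqref{eq:margin}, so the $2$-means partition is kept. The centers
of $N$, $U$ and $V$ do not move. Hence, by \eqref{eq:B}, both costs in (T1) drop
by the same amount $(1-\lambda^2)Q_X(\{C\})\ge0$, and (T1) persists because
$\theta\le1$. The new points of $U$ are convex combinations of old ones, so
they stay in its ball, and (T2) persists.

\emph{Motion consistency.} After a hierarchical motion, $\{U,V\}$ satisfies
(T2) and costs at most $nR_N^2$. Any other bisection of $N$ puts a point of $U$
and a point of $V$ in one cluster. They are at least $gR_N$ apart, so the cost
is at least $(gR_N)^2/2\ge2nR_N^2$. Hence $\{U,V\}$ is the unique optimum.

\emph{Richness.} Given a partition $\{C_1,\dots,C_l\}$ with $l\le k$, put all
of $C_j$ at $L^je$, where $e$ is a unit vector. No $C_j$ passes either test.
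Let $N_j=C_1\cup\dots\cup C_j$, and let $j\ge2$. As $L\to\infty$, the embedding
of $N_j$ divided by $L^j$ tends to the one with $N_{j-1}$ at $0$ and $C_j$ at
$e$. In this limit, $\{N_{j-1},C_j\}$ is the only bisection of cost zero, its
radii are zero, and $Q(\{N_j\})>0$. By continuity, for large $L$ it is the
$2$-means partition of $N_j$ and passes both tests. So the algorithm splits off
$C_l,C_{l-1},\dots,C_2$ and stops.
\end{proof}

The last construction uses coincident points, which the definition of an
embedding in \cite{KK} permits. This cannot always be avoided: on two distinct
points a scale-invariant function is constant \cite{Discrepancy}. If no cluster
has exactly two elements, and $\theta\le1/9$ or $g>2$ respectively, one may
instead space the points of each $C_j$ evenly on a line with a small step $h$,
as in \cite{KK}. The sets $N_j$ split as before, by continuity. A cluster of
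$s\ge3$ points is not split. Indeed, any $a$ of its points cost at least
$h^2(a^3-a)/12$, with equality for $a=s$. So a bisection retains a fraction at
least $(s^3/4-s)/(s^3-s)\ge5/32$ of the cost, and (T1) fails. In (T2) we would
have $R_N\ge h/2$, so the centers would be at most $2R_N+h\le4R_N$ apart, and
(T2) fails.

\section{Discussion}

The earlier proofs follow the cost along the segment $0\le\lambda\le1$. They
need one calculation to see that the cost difference is convex on this segment,
and a second argument for its endpoint. Both disappear when $B_X$ is viewed as
a function of the whole data set. Convexity is then visible in \eqref{eq:B},
and the endpoint is an average of copies of $X$, on none of which any rival
beats the original optimum.

This view also yields more test data. Let $Y$ be any convex combination of
relabelings $X^\pi$, where each $\pi$ maps every cluster of an optimal
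$k$-partition $\Gamma$ onto itself. The same argument gives
$B_Y(\Delta)\le B_X(\Gamma)=B_Y(\Gamma)$ for all $k$-partitions $\Delta$. So
$\Gamma$ stays optimal when, for instance, two points of a cluster are moved
symmetrically towards each other.

Nor is the squared norm essential. For the Bregman divergence of a convex
function $\varphi$, the clustering cost \cite{Bregman} equals
$\sum_i\varphi(x_i)-\sum_{C\in\Gamma}|C|\,\varphi(\mu_X(C))$. The second sum is
convex in $X$ and depends only on the cluster sums and sizes. Taking it as
$B_X(\Gamma)$, Theorem~\ref{thm:centric} holds with the same proof.

\section{Conclusions}

Centric consistency of $k$-means follows from convexity and from the fact that
relabeling the data does not change the optimal cost. One inequality covers
global optima, local optima and parts of clusters. With elementary checks of
the other axioms, it shows that the axiomatic system of \cite{KK} is
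satisfiable, both for fixed and for auto-adjusted $k$.

\end{document}
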